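# Masked Convex Co-Embedding for Matrix Completion with the Fewest Labels per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-embedding (Guo 2017) completes a label matrix by making it share one label embedding with a linear predictor on side information. In this paper, we ask how many observed labels per instance it needs when the matrix has rank $r$ and far more instances than labels. With the published loss, even approximate recovery needs at least $2r+1$, for every tuning and for all features short of perfect ones. When the features are weak, the same barrier holds for every rotation-invariant convex regularizer. We then restrict the prediction loss to the observed entries. The resulting convex program recovers the matrix exactly from $r+1$ labels per instance, even with arbitrarily weak features. No method can do so from $r$.

## Introduction

In multi-label learning, instances are usually plentiful and annotations are scarce. The sparsest classification experiments of Guo (2017) have about 5,000 instances and 21 to 40 labels, of which two to four are observed per instance on average. The co-embedding framework proposed there stacks the label matrix and the coefficients of a linear predictor inside one nuclear norm, so that both use the same label embedding. It is natural to ask whether this sharing reduces the number of labels each instance must carry.

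There is reason to expect that it does. Regression on weak features predicts individual labels poorly, yet with many instances its coefficients nearly span the true label subspace. Once that subspace is known, $r$ labels determine an instance.

In this paper, we show that the published loss forfeits this advantage and that a small change recovers it. With $N$ instances, $L$ Gaussian label embeddings and $k$ random labels per instance, we prove the following.

- If the prediction loss is averaged over the observed entries of each label, $k=r+1$ gives exact recovery when $L\le N^{1/2-\epsilon}$. In general, $L\le N^{1-1/(k-r+1)-\epsilon}$ suffices (Theorem 1).
- For any fixed set of labels, the same program succeeds under nonuniform sampling whenever a natural identifiability condition holds (Theorem 2). Neither that condition nor $k\ge r+1$ can be dropped by any method (Proposition 2).
- With the published loss and $k\le 2r$, the relative error is bounded away from zero (Theorem 3).
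- With weak features, this failure extends to a class of regularizers containing the standard convex methods for side information (Theorem 4).

## Related Work

**Matrix Completion** Nuclear norm minimization is analyzed through dual certificates (Candès and Recht 2009). Under uniform entry sampling, the best guarantees use order $r\log N$ entries per row (Hariri 2026; Yan et al. 2026). The logarithm is unavoidable in that model, which does not fix the number of entries in a row. Pimentel-Alarcón, Boston, and Nowak (2016) showed that suitable patterns with $r+1$ entries per row determine a generic matrix through polynomial equations. Their guarantee for random patterns requires at least $2r$ entries, and at least order $\log L$. Cao, Liang, and Valiant (2023) estimate the row space approximately from two entries per row. We know of no published exact recovery guarantee for a nuclear norm program at $r+1$ random entries per row for general $r$. The factor two in our lower bounds has an analogue for Gaussian measurements without features (Donoho, Gavish, and Montanari 2013).

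**Side Information and Label Embedding** Perfect features permit exact recovery from very few entries (Xu, Jin, and Zhou 2013). For imperfect features, there are risk bounds (Chiang, Hsieh, and Dhillon 2015; Guo 2017), logarithmic savings from weighting (Eftekhari, Yang, and Wakin 2018), and optimized weights for Gaussian measurements (Daei, Amini, and Haddadi 2018). Yang and Ma (2026) use few samples but incur an error proportional to the feature mismatch. Our recovery is exact at constant mismatch.

Convex co-embedding originates in (Mirzazadeh, Guo, and Schuurmans 2014). Fitting a predictor only on observed labels is standard (Yu et al. 2014); our contribution concerns its effect inside the stacked norm. There the predictor acts much like an anchor in convex phase retrieval (Bahmani and Romberg 2017). Our proofs also borrow a Cauchy–Binet calculation from volume sampling (Dereziński and Warmuth 2017) and the convex hull viewpoint of atomic norms (Chandrasekaran et al. 2012).

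## Approach

**Notation** We write $\|\cdot\|_F$, $\|\cdot\|_{sp}$ and $\|\cdot\|_{tr}$ for the Frobenius, spectral and nuclear norms, and $\|\cdot\|_{col}$ for the largest Euclidean column norm. For a subspace $\mathcal A$, $P_{\mathcal A}$ and $P_{\mathcal A}^\perp$ project onto it and its complement. The relation $\lesssim$ hides a fixed power of $\log N$, while $O(\cdot)$ and $\asymp$ hide only constants. "With high probability" means with probability tending to one as $N\to\infty$.

The target is $Y=ZB^\top\in\mathbb R^{N\times L}$, of rank $r$, and the features are $X\in\mathbb R^{N\times d}$. The compact SVD is $Y=U\Sigma V^\top$, and $P=I-VV^\top$. The rows of $X,Z,B,U$ are $x_i^\top,z_i^\top,\beta_j^\top,u_i^\top$. The mask $\Omega$ reveals the labels $S_i$ of instance $i$, and $B_S$ consists of the rows of $B$ indexed by $S$. We put $I_j=\{i:j\in S_i\}$, $n_j=|I_j|$ and $n=N/L$.

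### Co-Embedding with a Masked Loss

Problem (7) of Guo (2017), with $c=\sqrt{\alpha/\gamma}$, is

$$\min_{\Theta,\mathbf b,\hat Y}\ \ell(X\Theta+\mathbf 1\mathbf b^\top,\hat Y)+\gamma\|M\|_{tr}\quad\text{s.t.}\quad M=\begin{bmatrix}c\Theta\\ \hat Y\end{bmatrix},\quad\Omega\circ\hat Y=\Omega\circ Y.\tag{1}$$

Any jointly convex $\ell$ is allowed. The published choice is the *full loss* $\ell(F,\hat Y)=\|F-\hat Y\|_F^2$. We propose the *masked loss*

$$\ell(F,\hat Y)=\sum_{j=1}^L\frac1{2n_j}\sum_{i\in I_j}(F_{ij}-\hat Y_{ij})^2.$$

The predictor now influences the missing entries only through the shared embedding. We use a tuning that depends on $N$ and $L$ alone:

$$\omega=e^{\sqrt{\log N}},\qquad c=\frac{N}{\omega\sqrt L},\qquad \mu:=c\gamma=\frac{\sqrt L}{\log N}.\tag{2}$$

Note that $\omega=N^{o(1)}$ grows faster than every power of $\log N$.

**Data Models** The pairs $(x_i,z_i)$ are i.i.d. from a fixed sub-Gaussian law on $\mathbb R^d\times\mathbb R^r$, with $C=\mathrm{Cov}(x)\succ0$ and $\Gamma=\mathbb Ezz^\top\succ0$. No linear model is assumed. We call the features *predictive* if $D=\mathrm{Cov}(x,z)$ has rank $r$. Its singular values may be arbitrarily small constants. We denote by $\Gamma_\perp$ the covariance of the residual of $z$ after affine regression on $x$.

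The sets $S_i$ are i.i.d. and independent of everything else. We consider two models.

- *Random labels.* The matrix $B$ is independent of the instances and has i.i.d. standard Gaussian entries. Each $S_i$ is a uniform $k$-subset, with $k$ fixed. Moreover, $L\to\infty$ and $L\le N^{1-\epsilon}$ for a fixed $\epsilon>0$.
- *Fixed labels.* The rank-$r$ matrix $B$ and the law of $S_i$ are arbitrary and fixed. Every label can be observed, and $B_S$ has rank $r$ for every possible $S$. Here we set $k=L$ and $\epsilon=1/2$.

Let $C_j,D_j$ be the empirical versions of $C,D$ on $I_j$. In both models, sub-Gaussian tail bounds, Bernstein's inequality and a union bound give, with high probability and uniformly in $i,j$,

$$\begin{gathered}n_j\asymp n,\qquad \|C_j-C\|_{sp}+\|D_j-D\|_{sp}\lesssim n^{-1/2},\qquad \|x_i\|+\|z_i\|+\|\beta_j\|\lesssim1,\\ \sigma_a(B)\asymp\sqrt L,\qquad \Sigma_{aa}\asymp\sqrt{NL}\qquad(1\le a\le r).\end{gathered}\tag{3}$$

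Hence $\|u_i\|\lesssim N^{-1/2}$, and the rows of $V$ have norm $\lesssim L^{-1/2}$. The latter implies $\|KP\|_{col}\lesssim\|K\|_{col}$ for every $K$.

**An Optimality Certificate** On the feasible set, minimizing the masked loss over $\mathbf b$ leaves a convex quadratic $J(\Theta)$. The $j$-th column of $\nabla J(\Theta)$ is $C_j\theta_j-D_j\beta_j$.

**Proposition 1** *Suppose every $B_{S_i}$ has rank $r$. Let $T\in\mathbb R^{d\times r}$ minimize $J(TV^\top)+\gamma\operatorname{tr}Q$, where $Q=(c^2T^\top T+\Sigma^2)^{1/2}$. Put $H=-\nabla J(TV^\top)P/\mu$. If some $\Lambda$ supported on $\Omega$ satisfies*

$$\Lambda V=U\Sigma Q^{-1},\qquad U^\top\Lambda P=-c\,\Sigma^{-1}T^\top H,\qquad \|H\|_{sp}+\|\Lambda\|_{sp}<1,\tag{4}$$

*then every solution of (1) with the masked loss has $\hat Y=Y$.*

*Proof:* Let $\Theta_*=TV^\top$, and let $M_*$ be the stack of $c\Theta_*$ and $Y$. Stationarity in $T$ gives

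$$\nabla J(\Theta_*)V=-\mu\,cTQ^{-1}.\tag{5}$$

Define

$$G=\begin{bmatrix}cT\\U\Sigma\end{bmatrix}Q^{-1}V^\top+\begin{bmatrix}H\\ \Lambda P\end{bmatrix}.$$

The first summand is the polar factor of $M_*$. By (4), the second has norm below one, and its row and column spaces are orthogonal to those of $M_*$. Thus $\|G\|_{sp}=1$, $\langle G,M_*\rangle=\|M_*\|_{tr}$, and $\|Gv\|<\|v\|$ for $v\notin\operatorname{col}(V)$.

The two blocks of $G$ are $-\nabla J(\Theta_*)/\mu$ and $\Lambda$. Every feasible point has $\langle\Lambda,\hat Y-Y\rangle=0$. Its objective therefore exceeds that of $(\Theta_*,Y)$ by

$$\big[J(\Theta)-J(\Theta_*)-\langle\nabla J(\Theta_*),\Theta-\Theta_*\rangle\big]+\gamma\big[\|M\|_{tr}-\langle G,M\rangle\big].$$

Both brackets are nonnegative, so both vanish at a solution. The second can vanish only if the right singular vectors of $M$ with nonzero singular value lie in $\operatorname{col}(V)$. Each row of $\hat Y$ then lies in $\operatorname{col}(B)$ and is determined by its observed entries. ■

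## Theoretical Analysis

### Exact Recovery with the Masked Loss

**Theorem 1** *Consider random labels and predictive features. If $k\ge r+1$ and*
$$L\le N^{1-\frac1{k-r+1}-\epsilon},$$
*then with high probability every solution of (1), with the masked loss and the tuning (2), has $\hat Y=Y$.*

**Theorem 2** *The same conclusion holds for fixed labels and predictive features, provided that*

$$\{y\in\mathbb R^L:\ y_S\in\operatorname{col}(B_S)\text{ for every possible }S\}=\operatorname{col}(B).\tag{6}$$

Condition (6) is the subspace identifiability condition used by Pimentel-Alarcón, Boston, and Nowak (2016). It holds, for example, if every $(r+1)$-subset has positive probability. When any $r$ rows of $B$ are independent, all but an arbitrarily small fraction of the instances may therefore carry only $r$ labels. Theorem 2 assumes no density, so it also applies to binary label matrices.

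Let $\Pi_S$ project onto the vectors that are supported on $S$ and orthogonal to $\operatorname{col}(B)$. Let $t_i=1/\sigma_r(B_{S_i})$.

**Lemma 1** *Under the assumptions of either theorem, with high probability,*

$$\bar\Pi:=L\,\mathbb E_S\Pi_S\succeq gP\ \text{ with }\ 1/g\lesssim1,\qquad \max_j\sum_{i\in I_j}t_i^2\le n^2N^{-\epsilon}.\tag{7}$$

*Proof:* For fixed labels, (6) says that $\ker\bar\Pi=\operatorname{col}(B)$, and the $t_i$ are bounded. Both claims follow.

Now consider random labels. Since $\Pi_S$ increases with $S$, it suffices to prove the first claim for $k=r+1$. For a unit vector $y\perp\operatorname{col}(V)$, Cauchy–Binet gives

$$1=\sum_{|S|=r+1}\det([V,y]_S)^2=\sum_{|S|=r+1}\det(V_S^\top V_S)\,y^\top\Pi_Sy.$$

Here $\det(V_S^\top V_S)\lesssim L^{-r}$, and there are at most $L^{r+1}$ terms. Hence $1\lesssim y^\top\bar\Pi y$.

For the second claim, each diagonal entry of $(B_S^\top B_S)^{-1}$ is the reciprocal of a $\chi^2_{|S|-r+1}$ variable. Therefore

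$$\Pr\{\sigma_r(B_S)^{-2}>u\}=O(u^{-(|S|-r+1)/2}).$$

Put $\tau_0=N^{2/(k-r+1)}\log N$ and $\tau(S)=\min\{\sigma_r(B_S)^{-2},\tau_0\}$. With high probability $t_i^2=\tau(S_i)$ for all $i$. Also, $\mathbb E\tau(S)=O(\log N)$ whenever $|S|\ge r+1$.

If $k=r+1$, Markov's inequality gives $\sum_i\tau(S_i)\lesssim\tau_0$. If $k\ge r+2$, it shows that the average of $\tau$ over all $(k-1)$-subsets is $\lesssim1$. Since $\tau(S)\le\tau(S\setminus\{j\})$, the variables $\mathbb 1\{j\in S_i\}\tau(S_i)$ then have conditional mean $\lesssim1/L$ given $B$. They are conditionally independent and bounded by $\tau_0$, so Bernstein's inequality and a union bound apply.

In both cases $\max_j\sum_{i\in I_j}t_i^2\lesssim n+\tau_0$. The assumption $n\ge N^{1/(k-r+1)+\epsilon}$ gives (7). ■

**Lemma 2** *Under the same assumptions, with high probability the map*
$$\mathcal T(K)=L\sum_iu_iu_i^\top K\,\Pi_{S_i}$$
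*is invertible on $\{K\in\mathbb R^{r\times L}:KV=0\}$, and $\|\mathcal T^{-1}(\Delta)\|_{col}\lesssim\|\Delta\|_{col}$ for all $\Delta$ in this space.*

*Proof:* Condition on $Z$ and $B$. The mean of $\mathcal T$ is $\bar{\mathcal T}(K)=K\bar\Pi$. A label lies in $S$ with probability $O(1/L)$, and a pair with probability $O(1/L^2)$. So $\bar\Pi$ has diagonal entries $O(1)$, off-diagonal entries $O(1/L)$, and spectral norm $O(1)$.

We use the matrix Bernstein inequality (Tropp 2012). A sum of independent centered symmetric $m\times m$ matrices, each of norm at most $a$ and with total variance of norm at most $v$, exceeds $t$ in norm with probability at most $2m\exp(-t^2/(2v+2at/3))$. The summands of $\mathcal T$ are positive semidefinite operators of norm $\lesssim1/n$, so we may take $a,v\lesssim1/n$. Thus

$$\|\mathcal T-\bar{\mathcal T}\|_{F\to F}\lesssim n^{-1/2}.$$

Column $j$ of $\mathcal T(K)$ is a sum of $n_j$ terms of norm $\lesssim\|K\|_{col}/n$. Hence $\|\mathcal T\|_{col\to col}\lesssim1$.

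Next, if $\bar{\mathcal T}(K)=\Delta$, then $\|K\|_F\le\|\Delta\|_F/g$ and $K(\bar\Pi+VV^\top)=\Delta$. The matrix in parentheses has diagonal entries at least $\min(g,1)$ and off-diagonal entries of size $\lesssim1/L$. Solving for each column of $K$ gives

$$\|K\|_{col}\lesssim\|\Delta\|_{col}+\|K\|_F/\sqrt L\lesssim\|\Delta\|_{col}.$$

Consequently $\mathcal R=I-\bar{\mathcal T}^{-1}\mathcal T$ satisfies $\|\mathcal R\|_{col\to col}\lesssim1$ and $\|\mathcal R\|_{F\to F}\le N^{-\epsilon/3}$. Expand $\mathcal T^{-1}=\sum_{l\ge0}\mathcal R^l\bar{\mathcal T}^{-1}$. The boundedly many powers with $l\le3/\epsilon$ have norm $\lesssim1$ as maps on $\|\cdot\|_{col}$. The remaining powers have norm at most $\sqrt L\,N^{-l\epsilon/3}$, and these bounds sum to $O(1)$. ■

*Proof of Theorems 1 and 2:* We verify (4) in three steps.

*The predictor.* Write $\nabla J(\Theta)=C\Theta-DB^\top+E(\Theta)$. By (3),

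$$\|E(\Theta)\|_{col}\lesssim n^{-1/2}(1+\|\Theta\|_{col}).$$

Let $T_0=C^{-1}DB^\top V$. Its $r$ singular values are $\asymp\sqrt L$ because the features are predictive. The function $J$ is strongly convex with a constant modulus, $\nabla J(T_0V^\top)=E(T_0V^\top)$, and $\|cTQ^{-1}\|_{sp}\le1$. So (5) gives

$$\|T-T_0\|_F=O\big(\mu+\|E(T_0V^\top)\|_F\big)=o(\sqrt L).$$

The singular values of $T$ are therefore $\asymp\sqrt L$, and $\|TV^\top\|_{col}\lesssim1$. Since $V^\top P=0$ and $B^\top P=0$, we have $H=-E(TV^\top)P/\mu$. Thus $\|H\|_{col}\lesssim N^{-1/2}$ and $\|H\|_{sp}\lesssim n^{-1/2}$. With $\Delta_0=-c\Sigma^{-1}T^\top H$, the tuning (2) yields

$$\|\Sigma Q^{-1}\|_{sp}=O(\sqrt N/c)=O(\omega/\sqrt n),\qquad \|\Delta_0\|_{col}\lesssim c/N=1/(\omega\sqrt L).$$

*The first equation.* Let row $i$ of $\Lambda'$ be the shortest vector supported on $S_i$ with $\Lambda_i'V=u_i^\top\Sigma Q^{-1}$. Since $1/\sigma_r(V_{S_i})=O(t_i\sqrt L)$, its norm is $\lesssim\omega t_i/n$. By (7) and Cauchy–Schwarz,

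$$\|\Lambda'\|_{col}\lesssim\omega N^{-\epsilon/2}\le1/\omega,\qquad \|U^\top\Lambda'\|_{col}\lesssim1/(\omega\sqrt L).$$

*The second equation.* Put $\Delta=\Delta_0-U^\top\Lambda'P$ and $K=\mathcal T^{-1}(\Delta)$. Lemma 2 gives $\|K\|_{col}\lesssim1/(\omega\sqrt L)$. Let $\Lambda''$ have rows $Lu_i^\top K\Pi_{S_i}$. It is supported on $\Omega$, and it satisfies $\Lambda''V=0$ and $U^\top\Lambda''=\Delta$. Its rows have norm $\lesssim1/(\omega\sqrt n)$, so $\|\Lambda''\|_{col}\lesssim1/\omega$.

The matrix $\Lambda=\Lambda'+\Lambda''$ satisfies both equations in (4). It has at most $k$ nonzero entries per row, so Cauchy–Schwarz gives $\|\Lambda\|_{sp}\le\sqrt k\,\|\Lambda\|_{col}=o(1)$. Proposition 1 completes the proof. ■

**Proposition 2** *Suppose $z$ has a density given $x$, and $N,L>r$. For random labels with $k\le r$, every estimator recovers $Y$ with probability zero. For fixed labels violating (6), the worst-case success probability of every estimator over any neighborhood of $B$ is at most $1/2$.*

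*Proof:* The row space of $Y$ is almost surely $\operatorname{col}(B)$. If $k\le r$, the observed values have a Lebesgue density given $(B,X,\Omega)$. The posterior of $B$ is then absolutely continuous, so it gives probability zero to each column space.

If (6) fails, choose $y\notin\operatorname{col}(B)$ with $y_S=B_Sw_S$ for every possible $S$. Put $B'=B+\eta ye_1^\top$. For $\eta\ne0$ the two column spaces differ, but $B'_Sz=B_S(I+\eta w_Se_1^\top)z$. At fixed $N$, the two laws of the data therefore converge in total variation as $\eta\to0$. The two success probabilities sum to at most $1+o(1)$. ■

### Limits of the Full Loss

From now on we consider random labels. Let $\mathcal X$ be spanned by $\mathbf 1$ and the columns of $X$, and let $\mathcal W=\mathcal X+\operatorname{col}(Z)$. Both lower bounds rest on the next lemma.

**Lemma 3** *Fix $\kappa>0$ with $\kappa^2(k-r-1)<1$. With high probability, every $\Lambda$ supported on $\Omega$ satisfies $\|P_{\mathcal W}\Lambda\|_F=O(\|\Lambda\|_F/\sqrt L)$ and*

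$$\|\Lambda\|_F/\sqrt L\ \ge\ \kappa\|\Lambda V\|_F-O\big(\|P_{\mathcal W}^\perp\Lambda V\|_F\big).\tag{8}$$

*Proof:* Condition on $X,Z$. An orthonormal basis of $\mathcal W$ has rows $w_i$ with $\|w_i\|\lesssim N^{-1/2}$. This follows from (3) and the law of large numbers, after dropping linearly dependent coordinates of $(1,x,z)$. Bernstein's inequality gives $\max_j\sum_{i\in I_j}\|w_i\|^2=O(1/L)$, which proves the first claim.

Let $\Xi_i=(B_{S_i}^\top B_{S_i}+\eta I)^{-1}$. By rotation invariance, $\mathbb E\,\Xi_i=\kappa_\eta^2I$. As $\eta\downarrow0$, $\kappa_\eta^2$ increases to the inverse Wishart mean. That mean is $1/(k-r-1)$ for $k\ge r+2$ and is infinite otherwise. Fix $\eta>0$ with $\kappa_\eta>\kappa$.

The $\Xi_i$ are bounded, and two of them are independent when their label sets are disjoint. Covariances between different $i$ are thus $O(1/L)$. Chebyshev's inequality gives $\sum_iw_iw_i^\top\otimes\Xi_i\to\kappa_\eta^2I$ in probability.

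Consider the norm $|A|=(\sum_iA_i\Xi_iA_i^\top)^{1/2}$, where the $A_i$ are the rows of $A$. It is always at most $\eta^{-1/2}\|A\|_F$, and it equals $(\kappa_\eta+o(1))\|A\|_F$ when the columns of $A$ lie in $\mathcal W$. Since $B_{S_i}\Xi_iB_{S_i}^\top\preceq I$,

$$\|\Lambda\|_F\ge|\Lambda B|\ge|P_{\mathcal W}\Lambda B|-|P^\perp_{\mathcal W}\Lambda B|.$$

All singular values of $B$ are $(1+o(1))\sqrt L$, so (8) follows. ■

**Theorem 3** *Suppose $\Gamma_\perp\ne0$ and $k\le2r$. There is $\epsilon_0>0$ such that, with high probability, for all $c,\gamma>0$ every solution of (1) with the full loss has*
$$\|\hat Y-Y\|_F\ge\epsilon_0\|Y\|_F.$$
*This remains true if the constraint is replaced by a penalty $\rho\|\Omega\circ(\hat Y-Y)\|_F^2$ of any weight, as in problem (9) of Guo (2017).*

*Proof:* Fix events of probability tending to one on which (3) and Lemma 3 hold and the empirical second moments converge. If the claim fails, there is a subsequence of outcomes in these events with solutions of relative error $o(1)$. Rescale so that $\|Y\|_F=1$, which only rescales $\gamma$. Then $\Sigma\preceq I$ and $\|\Sigma^{-1}\|_{sp}=O(1)$.

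Put $R=\hat Y-X\Theta-\mathbf 1\mathbf b^\top$ and $\lambda=2/\gamma$. Optimality provides $G\in\partial\|M\|_{tr}$, with blocks $G_1,G_2$, such that

$$\lambda X^\top R=cG_1,\qquad \mathbf 1^\top R=0,\qquad \Lambda:=\lambda R+G_2\ \text{ is supported on }\Omega.$$

Every such subgradient has $M^\top G=(M^\top M)^{1/2}$ and $GM^\top=(MM^\top)^{1/2}$. The first identity gives

$$\hat Y^\top\Lambda=\lambda R^\top R+(M^\top M)^{1/2}\succeq\lambda R^\top R+(\hat Y^\top\hat Y)^{1/2}.\tag{9}$$

Comparison with $\Theta=0$, $\mathbf b=0$ shows $\|R\|_F\le\|\hat Y\|_F\le2$. Hence $\|\Lambda\|_{sp}\le1+2\lambda$ and $\|\Lambda\|_F\le\sqrt L+2\lambda$.

By the second identity, $G_2\hat Y^\top$ is symmetric. Thus $P_{\mathcal W}^\perp G_2\hat Y^\top U=P_{\mathcal W}^\perp\hat YG_2^\top U=o(1)$, and so $P^\perp_{\mathcal W}G_2V=o(1)$. Also $P^\perp_{\mathcal W}R=P^\perp_{\mathcal W}(\hat Y-Y)=o(1)$. Together these give $\|P^\perp_{\mathcal W}\Lambda V\|_F=o(1+\lambda)$.

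The residual cannot be small, because

$$\|RV\|_F^2\ge\|P_{\mathcal X}^\perp\hat YV\|_F^2\to\nu:=\operatorname{tr}\Gamma_\perp/\operatorname{tr}\Gamma>0.$$

Take the inner product of (9) with $V\Sigma^{-1}V^\top$. The matrix square root is uniformly continuous in spectral norm, independently of dimension, so

$$\sqrt r\,\|\Lambda V\|_F\ge\operatorname{tr}(U^\top\Lambda V)\ge r+\lambda\nu-o(1+\lambda).$$

Now (8) yields

$$1\ge\kappa\,(r+\lambda\nu)/\sqrt r-o(1+\lambda).\tag{10}$$

Since $k-r-1<r$, we may choose $\kappa$ with $\kappa^2r>1$. This contradicts (10). ■

Inequality (10) shows the source of the failure. The full loss pulls the missing entries toward an imperfect prediction, and the certificate must cancel that pull using only $k$ entries per row. Giving the loss more weight makes the requirement stricter.

### Limits of Invariant Regularizers

Call a convex function $f:\mathbb R^{N\times L}\to(-\infty,\infty]$ *invariant* if $f(O_1\hat YO_2)=f(\hat Y)$ for all orthogonal $O_1,O_2$ such that $O_1$ fixes $\mathcal X$ pointwise. An *invariant estimate* minimizes $f(\hat Y)+f_0(\Omega\circ\hat Y)$ for some invariant $f$ and an arbitrary data term $f_0$. Ties are broken by least Frobenius norm.

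The class includes:

- the nuclear norm and its versions weighted by the feature subspace;
- the concatenation $\|[X,\hat Y]\|_{tr}$ of Goldberg et al. (2010), with $X$ held fixed;
- the one-sided forms of Maxide (Xu, Jin, and Zhou 2013) and DirtyIMC (Chiang, Hsieh, and Dhillon 2015).

Masked co-embedding lies outside the class, because $J$ passes the observed labels into the regularizer.

**Theorem 4** *Suppose $\Gamma_\perp\succeq s^2\Gamma$ with $0<s\le1$, and*
$$k<r+1+\frac{2s}{1+s}\,r.$$
*There is $\epsilon_0>0$ such that, with high probability, every invariant estimate has $\|\hat Y-Y\|_F\ge\epsilon_0\|Y\|_F$. If $s>(r-1)/(r+1)$, this covers all $k\le2r$.*

*Proof:* Choose $\kappa$ with $\kappa^2(k-r-1)<1<\kappa^2\,2sr/(1+s)$. As before, suppose $\|Y\|_F=1$ and $\|\hat Y-Y\|_F\to0$ along good outcomes. A subscript $\perp$ on $Y$, $\hat Y$ or $\Lambda$ denotes left multiplication by $P^\perp_{\mathcal X}$.

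*A supporting matrix.* Let $\mathcal O$ be the convex hull of the matrices $O_1\hat YO_2$. It contains zero, and $f\le f(\hat Y)$ on it. Suppose $\Omega\circ\hat Y$ were interior to $\Omega\circ\mathcal O$. Then $\Omega\circ Y'=(1+t)\,\Omega\circ\hat Y$ for some $Y'\in\mathcal O$ and $t>0$, and $Y'/(1+t)$ would be a minimizer of smaller norm. So some $\Lambda\ne0$ supported on $\Omega$ satisfies

$$\langle\Lambda,O_1\hat YO_2\rangle\le\langle\Lambda,\hat Y\rangle\quad\text{for all admissible }O_1,O_2.$$

Differentiating at the identity shows that $\hat Y^\top\Lambda$ and $\Lambda_\perp\hat Y_\perp^\top$ are symmetric.

By the first claim of Lemma 3, we can normalize $\|\Lambda_\perp\|_{sp}=1$, and then $\|\Lambda\|_{sp}=O(1)$. If $O_1-I$ and $O_2-I$ have bounded rank, so does $O_1(\hat Y-Y)O_2-(\hat Y-Y)$. Its nuclear norm is then $o(1)$. For such rotations,

$$\langle\Lambda,O_1YO_2-Y\rangle\le o(1).\tag{11}$$

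*Passing to a limit.* Since $s>0$, $\sigma_r(Y_\perp)$ is bounded below. Symmetry gives $P^\perp_{\mathcal W}\Lambda\hat Y_\perp^\top=P^\perp_{\mathcal W}\hat Y\Lambda_\perp^\top=o(1)$, and hence $P^\perp_{\mathcal W}\Lambda V=o(1)$.

Let $W_1,W_2$ be orthonormal bases of $\mathcal X$ and $\operatorname{col}(Y_\perp)$. Pass to a subsequence on which

$$W_a^\top YV\to F_a,\qquad W_a^\top\Lambda V\to A_a\quad(a=1,2),\qquad\|P^\perp_{\mathcal W}\Lambda P\|_{sp}\to h.$$

The assumption on $s$ makes $F_2$ invertible, with $\|F_1F_2^{-1}\|_{sp}\le\sqrt{1-s^2}/s$. The two symmetry relations show that

$$\Phi=F_1^\top A_1+F_2^\top A_2\qquad\text{and}\qquad\Psi=F_2^{-1}A_2$$

are symmetric. The matrix $\Lambda-P^\perp_{\mathcal W}\Lambda P$ has bounded rank and norm, so $\|\Lambda\|_F^2/L\le h^2+o(1)$. Writing $\zeta=\|A_1\|_F^2+\|A_2\|_F^2$, we obtain from (8)

$$h^2\ge\kappa^2\zeta.\tag{12}$$

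*Second-order conditions.* Take unit vectors $p\perp\mathcal W$ and $q\perp\operatorname{col}(V)$ with $p^\top\Lambda q\to h$. For unit vectors $\bar\xi,\bar v\in\mathbb R^r$, put $\xi=W_2\bar\xi$ and $v=V\bar v$. Rotate $\xi$ toward $p$ by an angle $\psi$, and $v$ toward $q$ by an angle $\phi$. Then

$$O_1YO_2-Y=\xi'\xi^\top Y+Yv\,v'^\top+(\xi^\top Yv)\,\xi'v'^\top,$$

where $\xi'=(\cos\psi-1)\xi+p\sin\psi$ and $v'=(\cos\phi-1)v+q\sin\phi$.

Average (11) over $\pm(\phi,\psi)$, take the limit in $N$, and then expand at zero angles. This gives

$$\phi^2\,\bar v^\top\Phi\bar v+\psi^2\,\bar\xi^\top F_2\Psi F_2^\top\bar\xi\ \ge\ 2h\phi\psi\,\bar\xi^\top F_2\bar v.$$

Since $F_2$ is invertible, both

$$\begin{bmatrix}\Phi&-hI\\-hI&\Psi\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\Psi&hI\\hI&\Phi\end{bmatrix}$$

are positive semidefinite. Their inner product is nonnegative, so

$$rh^2\le\operatorname{tr}(\Phi\Psi)=\langle A_1,F_1F_2^{-1}A_2\rangle+\|A_2\|_F^2\le\frac{1+s}{2s}\,\zeta.$$

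The last step uses $\theta ab+b^2\le\frac12(1+\sqrt{1+\theta^2})(a^2+b^2)$ with $\theta=\sqrt{1-s^2}/s$. Together with (12) and the choice of $\kappa$, this forces $\zeta=0$. Hence $\langle\Lambda,Y\rangle\to0$.

*The contradiction.* Enlarge $\operatorname{col}(Y_\perp)$ and $\operatorname{col}(V)$ by the top left and right singular vectors of $\Lambda_\perp$. Choose $O_1,O_2$ acting only on the enlarged spaces, so that they align the singular vectors of $Y_\perp$ with those of the compression of $\Lambda_\perp$ to these spaces. Then $\langle\Lambda,O_1Y_\perp O_2\rangle\ge\|Y_\perp\|_{sp}$.

Negating both rotations on the enlarged spaces preserves this term and negates $P_{\mathcal X}YO_2$. One of the two choices therefore has $\langle\Lambda,O_1YO_2\rangle\ge\|Y_\perp\|_{sp}$, which is bounded away from zero. This contradicts (11). ■

As an example, let $z=\delta x+\sqrt{1-\delta^2}\,x'$, where $x,x'$ are independent standard Gaussian vectors in $\mathbb R^r$. Take $0<\delta<2\sqrt r/(r+1)$ and $L\le N^{1/2-\epsilon}$. Every invariant estimate then has constant relative error at $2r$ labels per instance, while masked co-embedding is exact at $r+1$.

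## Conclusion

We determined what a shared label embedding can achieve for tall label matrices. With a masked loss, convex co-embedding attains the limit of $r+1$ labels per instance. The published loss needs at least $2r+1$, and so does every invariant convex regularizer when the features are weak.

The results are asymptotic and noiseless, with fixed rank and feature dimension, and we report no experiments. The lower bounds do not cover nonconvex methods or methods that first estimate the label subspace. We have not shown that $2r+1$ labels suffice for the full loss, or that the exponent in Theorem 1 is optimal.

## References

Bahmani, S., and Romberg, J. 2017. Phase retrieval meets statistical learning theory: A flexible convex relaxation. In *Proc. of AISTATS*.

Candès, E., and Recht, B. 2009. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9(6).

Cao, S.; Liang, P.; and Valiant, G. 2023. One-sided matrix completion from two observations per row. In *Proc. of ICML*.

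Chandrasekaran, V.; Recht, B.; Parrilo, P.; and Willsky, A. 2012. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12(6).

Chiang, K.; Hsieh, C.; and Dhillon, I. 2015. Matrix completion with noisy side information. In *Proc. of NIPS*.

Daei, S.; Amini, A.; and Haddadi, F. 2018. Optimal weighted low-rank matrix recovery with subspace prior information. arXiv:1809.10356.

Dereziński, M., and Warmuth, M. 2017. Unbiased estimates for linear regression via volume sampling. In *Proc. of NIPS*.

Donoho, D.; Gavish, M.; and Montanari, A. 2013. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. arXiv:1302.2331.

Eftekhari, A.; Yang, D.; and Wakin, M. 2018. Weighted matrix completion and recovery with prior subspace information. *IEEE TIT* 64(6).

Goldberg, A.; Zhu, X.; Recht, B.; Xu, J.; and Nowak, R. 2010. Transduction with matrix completion: Three birds with one stone. In *Proc. of NIPS*.

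Guo, Y. 2017. Convex co-embedding for matrix completion with predictive side information. In *Proc. of AAAI*.

Hariri, E. 2026. Optimal matrix completion. arXiv:2611.40571.

Mirzazadeh, F.; Guo, Y.; and Schuurmans, D. 2014. Convex co-embedding. In *Proc. of AAAI*.

Pimentel-Alarcón, D.; Boston, N.; and Nowak, R. 2016. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* 10(4).

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4).

Xu, M.; Jin, R.; and Zhou, Z. 2013. Speedup matrix completion with side information: Application to multi-label learning. In *Proc. of NIPS*.

Yan, H.; Cao, Y.; Tong, Y.; Zhang, Q.; Lu, C.; Hu, X.; and Zhou, B. 2026. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

Yang, Y., and Ma, C. 2026. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

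Yu, H.; Jain, P.; Kar, P.; and Dhillon, I. 2014. Large-scale multi-label learning with missing labels. In *Proc. of ICML*.
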